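# A SHORT PROOF OF THE GRADIENT VARIANCE OF HAMMING WEIGHT PRESERVING CIRCUITS UNDER THE 2-DESIGN ASSUMPTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hamming Weight (HW) preserving circuits impose hard constraints on variational quantum algorithms by confining $n$ qubits to a subspace of dimension $d_k=\binom nk$. Yan et al. (2024a) showed that their gradient variance is approximately $16k^2(n-k)^2/(n^4d_k)$. Their calculation takes a pure input, a Reconfigurable Beam Splitter (RBS) generator and a single-qubit $Z$ observable, and treats the circuit blocks on the two sides of the gate as independent unitary 2-designs on the subspace. In this paper, we give a short, self-contained proof under the same assumptions. The gradient is an inner product of two independent isotropic vectors, so its variance depends only on their mean squared lengths and the dimension. The argument needs one scalar moment of a random unit vector, and no Weingarten calculus or representation theory. It gives the exact variance for every generator and observable, and shows that the approximation above has relative error below $1/(n-1)$.

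## 1 INTRODUCTION

Variational Quantum Algorithms (VQAs) are hard to train when their gradients are exponentially small, a phenomenon known as a barren plateau (McClean et al., 2018). A symmetry can help by reducing the dimension of the space that the circuit explores. For HW preserving ansatze, Yan et al. (2024a, Theorem 3.5) quantify this effect in the 2-design model. The variance is of order $n^{-3}$ at weight one and exponentially small at half filling.

Their proof evaluates two successive fourth-order Haar integrals and collects the resulting traces. The general formulas of Larocca et al. (2022) and Fontana et al. (2024) also contain the result, but rest on Schur–Weyl duality and on the representation theory of compact groups, respectively. We avoid these tools by viewing both the generator and the observable from the input state. There they become independent random matrices, and the gradient depends only on their first columns. Earlier work is discussed further in Apx. A. **Our contributions are:**

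1) We give an elementary proof of the variance formula for independent 2-design blocks, with its exact constant. The formula is known, and the contribution is the proof. It is given in full in Apx. B and invokes no earlier result on gradients or unitary integrals.

2) For the RBS generator and the observable $Z_0$, we turn the "$\approx$" in the original statement into a two-sided bound that is uniform in $k$.

3) We show that the argument extends in a few lines to mixed inputs, and to real circuits with independent Haar orthogonal blocks.

## 2 PRELIMINARIES

In this section, we fix the circuit and the probability model.

### 2.1 HAMMING WEIGHT PRESERVING CIRCUITS

Let $1\le k\le n-1$ and write $d=d_k=\binom nk$, so that $d\ge n\ge2$. (For $k=0$ or $k=n$ the gradient is zero.) We work in the span of the $n$-bit strings of weight $k$. All operators are compressed to this subspace, and all traces are taken there.

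The RBS generator acts on a pair of qubits as $\left(\begin{smallmatrix}0&-i\\ i&0\end{smallmatrix}\right)$ on the span of $|01\rangle,|10\rangle$, and as zero on $|00\rangle,|11\rangle$. The XY generator has the block $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ instead. We write $Z_0$ for the Pauli $Z$ operator on qubit $0$.

Split the circuit as $\mathbf U=\mathbf U_+\mathbf U_-$, where $\mathbf U_-$ ends with the gate $e^{i\theta_l\mathbf H}$ to be differentiated. For a unit vector $\psi_0$ and a Hermitian observable $\mathbf O$,

$$C=\langle\psi_0|\mathbf U^\dagger\mathbf O\mathbf U|\psi_0\rangle,\qquad \partial_l\mathbf U=i\,\mathbf U_+\mathbf H\mathbf U_-. \tag{1}$$

**Definition 2.1** *Spectral variance: For a Hermitian matrix $\mathbf A$ with eigenvalues $\lambda_1,\dots,\lambda_d$, let*

$$v(\mathbf A)=\frac{\operatorname{Tr}\mathbf A^2}{d}-\Big(\frac{\operatorname{Tr}\mathbf A}{d}\Big)^2=\frac1{d^2}\sum_{a<b}(\lambda_a-\lambda_b)^2. \tag{2}$$

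### 2.2 THE RANDOM CIRCUIT MODEL

**Definition 2.2** *Unitary 2-design: A random $d\times d$ unitary is a 2-design if, for $t=1,2$, every polynomial homogeneous of degree $t$ in its entries and of degree $t$ in their conjugates has the same mean as under the Haar measure.*

**Assumption 2.3** *The blocks $\mathbf U_-$ and $\mathbf U_+$ are independent unitary 2-designs on the weight-$k$ subspace.*

Yan et al. (2024a) do not list this assumption in their theorem, but their proof uses it when it integrates separately over the two blocks with the Haar moment formulas. The same proof selects the RBS generator, a pure input and $\mathbf O=Z_0$. Some assumption on the circuit is necessary: a single RBS gate that does not touch qubit $0$ commutes with $Z_0$, and its gradient vanishes identically.

## 3 TRAINABILITY OF THE HW PRESERVING ANSATZ

In this section, we state the variance formula, explain its form, and record two extensions.

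### 3.1 THE VARIANCE OF THE GRADIENT

**Theorem 3.1** *Under Assumption 2.3, for every pure input in the subspace and all Hermitian $\mathbf H,\mathbf O$, the derivative $\partial_lC$ has mean zero and*

$$\operatorname{Var}[\partial_lC]=\frac{2}{d-1}\Big(\frac d{d+1}\Big)^2v(\mathbf H)\,v(\mathbf O). \tag{3}$$

*In particular, if $\mathbf H$ is an RBS or XY generator and $\mathbf O=Z_0$, then*

$$\operatorname{Var}[\partial_lC]=\frac{16k^2(n-k)^2d^2}{n^3(n-1)(d-1)(d+1)^2}=R\cdot\frac{16k^2(n-k)^2}{n^4d},\qquad 1<R<\frac n{n-1}. \tag{4}$$

The proof is in Apx. B. Eq. 4 contains both Theorem 3.5 of Yan et al. (2024a) and the exact expression at the end of their proof. As $n\to\infty$, it is asymptotic to $16/n^3$ for $k=1$ and to $\binom n{n/2}^{-1}$ for $k=n/2$.

Each factor of Eq. 3 has a direct meaning. The gradient is twice a real inner product of two independent isotropic vectors in dimension $2(d-1)$, which gives the factor $4/(2(d-1))$. Their mean squared lengths are $\frac d{d+1}v(\mathbf H)$ and $\frac d{d+1}v(\mathbf O)$.

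### 3.2 MIXED INPUTS AND REAL CIRCUITS

**Corollary 3.2** *Under Assumption 2.3, replacing the pure input by a density matrix $\rho$ on the subspace multiplies the variance in Eq. 3 by $(d\operatorname{Tr}\rho^2-1)/(d-1)$.*

This recovers the formula of Larocca et al. (2022, Theorem 2) for exact 2-designs.

A circuit made only of RBS gates is real, so it cannot satisfy Assumption 2.3. Indeed, $|\sum_a\mathbf U_{a1}^2|^2$ equals $1$ for a real unitary, while its Haar mean is smaller than $1$. The natural replacement is the following.

**Corollary 3.3** *Let $d\ge3$, and let $\mathbf U_-,\mathbf U_+$ be independent and Haar distributed on $SO(d)$. For a real pure input, an RBS generator $\mathbf H$ and a real symmetric $\mathbf O$,*

$$\operatorname{Var}[\partial_lC]=\frac{4d}{(d-1)(d+2)}\,v(\mathbf H)\,v(\mathbf O). \tag{5}$$

For $\mathbf O=Z_0$, the leading constant is therefore $32$ in place of $16$. Both corollaries are proved in Apx. C.

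## 4 CONCLUSION AND LIMITATION

For independent 2-design blocks, the gradient variance of a HW preserving circuit follows from isotropy and one scalar moment. This proves the trainability theorem of Yan et al. (2024a) with its exact constant and an explicit error bound.

The main limitation, shared with the original proof, is Assumption 2.3. We do not determine the depth at which a given gate set approximates it. The constant $16$ is also specific to the generator and observable in Eq. 4, and Eq. 3 gives the value for other choices.

## REFERENCES

M. Ait Haddou. Readout-rank laws for isotropic quantum tangents. arXiv:2608.07628, 2026.

J. Anandan and Y. Aharonov. Geometry of quantum evolution. *Physical Review Letters*, 65:1697, 1990.

E. R. Anschuetz. A unified theory of quantum neural network loss landscapes. arXiv:2408.11901, 2024.

T. Barthel and Q. Miao. Absence of barren plateaus and scaling of gradients in the energy optimization of isometric tensor network states. arXiv:2304.00161, 2023.

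E. Fontana et al. Characterizing barren plateaus in quantum ansätze with the adjoint representation. *Nature Communications*, 15, 2024. arXiv:2309.07902.

M. Larocca, P. Czarnik, K. Sharma, G. Muraleedharan, P. J. Coles, and M. Cerezo. Diagnosing barren plateaus with tools from quantum optimal control. *Quantum*, 6:824, 2022. arXiv:2105.14377.

J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush, and H. Neven. Barren plateaus in quantum neural network training landscapes. *Nature Communications*, 9:4812, 2018.

Q. Miao and T. Barthel. Equivalence of cost concentration and gradient vanishing for quantum circuits: An elementary proof in the Riemannian formulation. arXiv:2402.07883, 2024.

L. Monbroussou, E. Z. Mamon, J. Landman, A. B. Grilo, R. Kukla, and E. Kashefi. Trainability and expressivity of Hamming-weight preserving quantum circuits for machine learning. arXiv:2309.15547, 2023.

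H. P. Robertson. The uncertainty principle. *Physical Review*, 34:163, 1929.

G. Yan, H. Chen, K. Pan, and J. Yan. Rethinking the symmetry-preserving circuits for constrained variational quantum algorithms. In *ICLR*, 2024a.

G. Yan, K. Pan, R. Wang, M. Ran, H. Chen, and J. Yan. Universal 2-local symmetry-preserving quantum neural networks for fermionic systems. arXiv:2412.04825, 2024b.

K. Życzkowski and H.-J. Sommers. Induced measures in the space of mixed quantum states. *Journal of Physics A*, 34:7111, 2001.

## A RELATED WORKS

**Exact variance formulas.** The model of two independent blocks is due to McClean et al. (2018). The closest result to ours is Theorem 2 of Larocca et al. (2022), which gives the general product formula on an invariant subspace. Fontana et al. (2024) extend it to compact groups, for observables in the dynamical Lie algebra, through the adjoint representation. Yan et al. (2024a) treat the HW subspace by direct Haar integration, and Yan et al. (2024b, Theorem 6) use the same method. Monbroussou et al. (2023) study RBS circuits without a design assumption, for a different cost function, the squared Euclidean distance to a target.

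**Geometric approaches.** Barthel & Miao (2023) and Miao & Barthel (2024) compute mean squared norms of Riemannian gradients, which play the role of $\mathbb E\|y\|^2$ below. They evaluate these with the Weingarten formulas. Anschuetz (2024) obtains asymptotic gradient distributions in terms of Gaussian and $\chi$ variables through Wishart matrices. Ait Haddou (2026) uses isotropic tangent vectors to measure the Fisher information retained by a readout.

**Classical ingredients.** Writing the expectation of a commutator as the imaginary part of an inner product is the step behind the uncertainty relation of Robertson (1929). The identification of a tangent vector's length with a quantum standard deviation appears in Anandan & Aharonov (1990). The Gaussian description of a random state is standard; see Życzkowski & Sommers (2001). We claim only their combination into the proof below, which we have not found elsewhere.

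## B DETAILED PROOF OF THEOREM 3.1

*Proof.* By Eq. 1, $\partial_lC$ is homogeneous of degree one in the entries of each block and of degree one in their conjugates. To compute its first two moments, we may therefore take $\mathbf U_-$ and $\mathbf U_+$ to be independent Haar unitaries. Given $\mathbf U_-$, the product $\mathbf U=\mathbf U_+\mathbf U_-$ is Haar distributed. Hence $\mathbf U_-$ and $\mathbf U$ are independent Haar unitaries as well.

**The gradient is an inner product.** Choose an orthonormal basis whose first vector is $\psi_0$, and put

$$\mathbf X=\mathbf U_-^\dagger\mathbf H\mathbf U_-,\qquad \mathbf Y=\mathbf U^\dagger\mathbf O\mathbf U.$$

Let $x,y\in\mathbb C^{d-1}$ be the first columns of $\mathbf X,\mathbf Y$ with their top entries removed. These vectors are independent. Since $C=\mathbf Y_{11}$ and $\partial_l\mathbf U=i\mathbf U\mathbf X$,

$$\partial_lC=i(\mathbf Y\mathbf X-\mathbf X\mathbf Y)_{11}=2\operatorname{Im}\sum_{j=1}^d\overline{\mathbf X_{j1}}\,\mathbf Y_{j1}=2\operatorname{Im}\langle x,y\rangle, \tag{6}$$

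where the term $j=1$ drops out because it is real.

**The direction is uniform.** For a fixed $\mathbf W\in U(d-1)$, replacing $\mathbf U$ by $\mathbf U\operatorname{diag}(1,\mathbf W)$ preserves its law and replaces $y$ by $\mathbf W^\dagger y$. Thus $\operatorname{Im}\langle u,y\rangle$ has the same law for every unit vector $u$. Comparing $u$ with $-u$ shows that its mean is zero. All $2(d-1)$ real coordinates of $y$ are of this form, so its second moment is $\mathbb E\|y\|^2/(2(d-1))$. Conditioning on $x$ in Eq. 6 gives

$$\mathbb E[\partial_lC]=0,\qquad \operatorname{Var}[\partial_lC]=\frac2{d-1}\,\mathbb E\|x\|^2\;\mathbb E\|y\|^2. \tag{7}$$

**The length is a standard deviation.** The state $\psi=\mathbf U_-\psi_0$ is uniform on the unit sphere. Let $p_1,\dots,p_d$ be its squared amplitudes in an eigenbasis of $\mathbf H$, with eigenvalues $\lambda_a$. Since $\sum_a p_a=1$,

$$\|x\|^2=(\mathbf X^2)_{11}-\mathbf X_{11}^2=\sum_ap_a\lambda_a^2-\Big(\sum_ap_a\lambda_a\Big)^2=\sum_{a<b}p_ap_b(\lambda_a-\lambda_b)^2. \tag{8}$$

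Realize $\psi$ as $z/\|z\|$ for a standard complex Gaussian vector $z$, whose length is independent of its direction. The $|z_a|^2$ are independent with mean $1$ and variance $1$. So for $a\ne b$,

$$1=\mathbb E\big[|z_a|^2|z_b|^2\big]=\mathbb E\|z\|^4\;\mathbb E[p_ap_b]=(d^2+d)\,\mathbb E[p_ap_b]. \tag{9}$$

Eqs. 8, 9 and 2 give $\mathbb E\|x\|^2=\frac d{d+1}v(\mathbf H)$. The same calculation with $(\mathbf U,\mathbf O)$ in place of $(\mathbf U_-,\mathbf H)$ gives $\mathbb E\|y\|^2=\frac d{d+1}v(\mathbf O)$. Substituting in Eq. 7 proves Eq. 3.

**The HW constants.** A normalized trace is an average over uniformly random strings of weight $k$. The operator $Z_0$ equals $-1$ with probability $k/n$ and $+1$ otherwise. An RBS or XY generator has zero diagonal, and its square is the indicator that two specified bits differ. Therefore

$$v(Z_0)=\frac{4k(n-k)}{n^2},\qquad v(\mathbf H)=\frac{2k(n-k)}{n(n-1)}.$$

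This gives the equalities in Eq. 4, with

$$R=\frac n{n-1}\cdot\frac{d^3}{d^3+d^2-d-1}.$$

The second factor is less than $1$ because $d\ge2$. It is greater than $\frac d{d+1}\ge\frac{n-1}n$ because $d\ge n$. Hence $1<R<\frac n{n-1}$. $\square$

## C PROOFS OF THE COROLLARIES

*Proof of Corollary 3.2.* Take Haar blocks as before, and work in an eigenbasis of $\rho$, with eigenvalues $r_a$. Then $\partial_lC=\sum_ar_ag_a$, where $g_a=i(\mathbf Y\mathbf X-\mathbf X\mathbf Y)_{aa}$. By Theorem 3.1, each $g_a$ has mean zero and the variance $V$ given by Eq. 3.

Multiplying $\mathbf U_-$ on the right by a permutation matrix permutes the $g_a$, so they are exchangeable. Their sum is zero, since a commutator is traceless. Thus $\mathbb E[g_ag_b]=-V/(d-1)$ for $a\ne b$, and

$$\operatorname{Var}[\partial_lC]=V\Big(\operatorname{Tr}\rho^2-\frac{1-\operatorname{Tr}\rho^2}{d-1}\Big)=V\,\frac{d\operatorname{Tr}\rho^2-1}{d-1}.\qquad\square$$

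*Proof of Corollary 3.3.* Follow Apx. B in a real basis. Now $y$ is real and $\mathbf X$ is purely imaginary, so $\mathbf X_{11}=0$ and $x=ix'$ with $x'$ real. Eq. 6 becomes $\partial_lC=-2\,x'\cdot y$.

The law of $y$ is invariant under $SO(d-1)$, which is transitive on the unit sphere of $\mathbb R^{d-1}$ for $d\ge3$. Therefore the mean is zero and

$$\operatorname{Var}[\partial_lC]=\frac4{d-1}\,\mathbb E\|x\|^2\;\mathbb E\|y\|^2.$$

Since $\mathbf X_{11}=0$ and $\operatorname{Tr}\mathbf H=0$, we have $\mathbb E\|x\|^2=\mathbb E\langle\psi|\mathbf H^2|\psi\rangle=\operatorname{Tr}\mathbf H^2/d=v(\mathbf H)$. For a real standard Gaussian vector, each $z_a^2$ has mean $1$ and variance $2$, so $d^2+2d$ replaces $d^2+d$ in Eq. 9. This gives $\mathbb E\|y\|^2=\frac d{d+2}v(\mathbf O)$, and Eq. 5 follows. $\square$
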